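# A Short Proof of Invertibility and Convergence in Blind Adaptive Decision Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center that receives the binary decisions of three conditionally independent detectors, each better than chance, can learn their error probabilities and a nondegenerate prior without training data. Mirjalily, Luo, Davidson and Bossé gave closed-form expressions for these probabilities and a convergence theorem for the resulting estimates. We give short, self-contained proofs of both results. The expressions follow from the fact that every function of a binary hypothesis is affine in its standardized indicator. The convergence statements follow from one deterministic inequality. Ergodic decisions give almost sure convergence and asymptotic unbiasedness. The rms error after $k$ iterations is $O(1/k^{1/2})$ whenever the underlying time averages have that rate, a property that the original proof also uses. We show by example that ergodicity alone does not give the rate.

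## I. INTRODUCTION

In a parallel distributed detection system, $N$ detectors report decisions $u_i\in\{0,1\}$ about a hypothesis $H$. The hypothesis equals $H_1$ with probability $P_1$ and $H_0$ with probability $P_0=1-P_1$. Throughout, the decisions are mutually independent given $H$. The probability of error is then minimized [1] by choosing $H_1$ when

$$P_1\prod_i \Pr(u_i\mid H_1)>P_0\prod_i\Pr(u_i\mid H_0). \tag{1}$$

This rule depends on $P_1$ and on the false alarm and missed detection probabilities

$$P_i^f=\Pr(u_i=1\mid H_0),\qquad P_i^m=\Pr(u_i=0\mid H_1).$$

A blind fusion center must infer these numbers from the decisions alone.

Mirjalily et al. [8] did so in two steps. Their Theorem 1 expresses the unknowns through the joint law of three decisions. Their Theorem 2 analyzes the estimates obtained by inserting time averages into those expressions. The first is proved by expansion and elimination, and the second by exponential tail bounds and conditioning on events that involve the whole future of the sequence.

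The inversion problem is also the two-class, three-item case of Lazarsfeld's latent structure analysis [7]; see also [9]. The simplest earlier solution known to us factors the second and third central moments and then solves for the prior. Versions of it appear in Settimi and Smith [11], Zwiernik and Smith [13], Jaffe, Nadler and Kluger [5], and recently Hanada and Futami [4].

Here we shorten the argument further. We write four functions of $H$ as affine functions of the standardized indicator of $H_1$. The four slopes are exactly the four auxiliary quantities in the formulas of [8], and the four affine relations give those formulas directly. The third moment of the hypothesis is never evaluated in terms of the prior, and the only equation solved for the prior is linear. The relation that makes this possible is the *discrete structure equation*, which we borrow from the analysis of Bernoulli processes [10, Sect. 5]. For convergence, we bound the estimation error by a constant times the error of the time averages, on every sample path and at every iteration. No tail bound is needed.

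One hypothesis has to be made explicit. The only assumption on time dependence stated in Theorem 2 of [8] is ergodicity, but the proof of the rate takes as known that the time averages have mean square error $O(1/k)$. We assume this property for the rate, and only for the rate. It holds, for example, when the decisions are independent over time. It cannot simply be omitted.

Section II states the results for three detectors, and Section III extends them to larger systems. Section IV compares our proofs with earlier ones, and Section V concludes. The proofs are in the appendices. Appendices A and B together are the complete proof of the two main theorems.

## II. THE THREE-DETECTOR CASE

### A. Closed-Form Inversion

For $N=3$, the law of the decisions is

$$\Pr(u_1,u_2,u_3)=P_1\prod_{i=1}^3\Pr(u_i\mid H_1)+P_0\prod_{i=1}^3\Pr(u_i\mid H_0). \tag{2}$$

As in [8], we suppose that

$$0<P_1<1,\qquad P_i^f+P_i^m<1,\quad i=1,2,3. \tag{3}$$

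The left side of (2) determines the seven moments

$$\gamma_i=E(u_i),\qquad \delta_{ij}=E(u_iu_j)\quad(i\ne j),\qquad \gamma_*=E(u_1u_2u_3). \tag{4}$$

We abbreviate $c_{ij}=\delta_{ij}-\gamma_i\gamma_j$.

**THEOREM 1** *Under* (2) *and* (3), *the numbers $c_{12},c_{13},c_{23}$ are positive. Define*

$$a_i=\sqrt{\frac{c_{ij}\,c_{il}}{c_{jl}}},\qquad \{i,j,l\}=\{1,2,3\}, \tag{5}$$

$$X=\frac{\gamma_*-\gamma_1\gamma_2\gamma_3-(\gamma_1a_2a_3+\gamma_2a_1a_3+\gamma_3a_1a_2)}{\sqrt{c_{12}c_{13}c_{23}}}. \tag{6}$$

*Then*

$$P_1=\frac12-\frac{X}{2\sqrt{X^2+4}} \tag{7}$$

*and, for $i=1,2,3$,*

$$P_i^f=\gamma_i-a_i\sqrt{\frac{P_1}{P_0}},\qquad P_i^m=1-\gamma_i-a_i\sqrt{\frac{P_0}{P_1}}. \tag{8}$$

*In particular, the law of the decisions determines all seven parameters.*

This is Theorem 1 of [8], and it is proved in Appendix A. A second expression for $X$ in [8] has $|c_{jl}|$ in place of $a_ja_l$. By (5), the two agree whenever the $c_{ij}$ are positive.

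### B. Convergence of the Adaptive Estimates

Let $\theta\in[0,1]^7$ be the vector of parameters $P_1,P_i^f,P_i^m$, and let $m$ be the corresponding vector of moments (4). Let $v^k$ list the seven products $u_i$, $u_iu_j$ and $u_1u_2u_3$ observed at time $k$. We write $\|\cdot\|$ for the maximum norm and $[z]_+$ for the point of $[0,1]$ nearest to $z\in\mathbb C$.

*The Algorithm of* [8]. At iteration $k\ge1$:

a) Update the time averages

$$\hat m^k=\hat m^{k-1}+\frac1k\,(v^k-\hat m^{k-1})=\frac1k\sum_{t=1}^k v^t. \tag{9}$$

The initial value $\hat m^0$ cancels at $k=1$.

b) Evaluate (5) and (6) at $\hat m^k$ to obtain $\hat a_i$ and $\hat X$.

c) Output the vector $\hat\theta^k$ with entries

$$\begin{aligned}
\hat P_1&=\Big[\tfrac12-\tfrac12\hat X(\hat X^2+4)^{-1/2}\Big]_+,\\
\hat P_i^f&=\Big[\hat\gamma_i-\hat a_i(\hat P_1/\hat P_0)^{1/2}\Big]_+,\\
\hat P_i^m&=\Big[1-\hat\gamma_i-\hat a_i(\hat P_0/\hat P_1)^{1/2}\Big]_+,
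\end{aligned} \tag{10}$$

where $\hat P_0=1-\hat P_1$.

If a division by zero occurs, the affected outputs may be given any values in $[0,1]$. Our analysis also allows either expression for $X$ and either choice of a nonreal square root.

**THEOREM 2** *Suppose that* (2) *holds and that, for some $\epsilon>0$,*

$$\epsilon\le P_1\le1-\epsilon,\qquad 1-P_i^f-P_i^m\ge\epsilon,\quad i=1,2,3. \tag{11}$$

*There is a constant $C$, depending only on $\epsilon$, such that*

$$\|\hat\theta^k-\theta\|\le C\,\|\hat m^k-m\| \tag{12}$$

*for every sequence of decisions and every $k\ge1$. Consequently:*

a) *If the decisions are ergodic, so that $\hat m^k\to m$ with probability one, then $\hat\theta^k\to\theta$ with probability one and $E(\hat\theta^k)\to\theta$.*

b) *If*

$$E\|\hat m^k-m\|^2=O(1/k), \tag{13}$$

*then $E|\hat P_1-P_1|^2$, $E|\hat P_i^f-P_i^f|^2$ and $E|\hat P_i^m-P_i^m|^2$ are all $O(1/k)$.*

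The proof is in Appendix B. Parts a) and b) contain all the conclusions of Theorem 2 of [8].

### C. The Hypothesis on the Time Averages

Suppose the decisions are stationary with law (2), and let $R(t)$ be the autocovariance of one entry of $v^k$ at lag $t$. The time average of that entry has mean square error

$$\frac1{k^2}\sum_{s,t=1}^kR(s-t)\le\frac1k\sum_{t=-\infty}^{\infty}|R(t)|.$$

Thus (13) holds if all seven autocovariance sequences are absolutely summable. For decisions that are independent over time, (12) gives $E\|\hat\theta^k-\theta\|^2\le 7C^2/(4k)$ for every $k$.

General ergodic averages can converge arbitrarily slowly, as Krengel showed [6]. The following statement, proved in Appendix C, confirms that the estimates (10) can also be slow.

**PROPOSITION 1** *There are a stationary ergodic decision sequence satisfying* (2) *and* (11), *and a constant $c>0$, such that $E|\hat P_1-P_1|^2\ge c/k^{1/2}$ whenever $k$ is a multiple of* 4.

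## III. MORE THAN THREE DETECTORS

For $N>3$, the method of [8] runs the algorithm above on detectors 1, 2 and 3 and uses detector 1 as a reference. For each $j\ge4$, it estimates $\gamma_j=E(u_j)$ and $\delta_{1j}=E(u_1u_j)$ by time averages. It then inserts the current estimates into

$$P_j^f=\gamma_j+\frac{P_1}{P_0}\,\frac{c_{1j}}{P_1^f-\gamma_1},\qquad
P_j^m=1-\gamma_j-\frac{P_0}{P_1}\,\frac{c_{1j}}{1-P_1^m-\gamma_1} \tag{14}$$

and applies $[\cdot]_+$. These are rearrangements of (22) and (23) of [8], where the convergence analysis is stated without details.

**COROLLARY 1** *Consider $N>3$ conditionally independent detectors, and suppose that* (3) *holds. Enlarge $\theta$ by $P_j^f,P_j^m$ and $m$ by $\gamma_j,\delta_{1j}$, for $4\le j\le N$. Then* (14) *holds, and so does* (12), *with a constant that may depend on $\theta$. Parts* a) *and* b) *of Theorem 2 hold for the enlarged vectors.*

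The proof is in Appendix D. Detectors $4,\ldots,N$ need not be better than chance.

## IV. COMPARISON WITH EXISTING PROOFS

*Inversion.* The proof in [8] expands and refactors each covariance. It then substitutes (8) into the equation for $\gamma_*$, expands two triple products containing radicals, and solves the resulting equation for $P_1$.

The central-moment proof [4, 5, 11, 13] is considerably shorter, and it is the appropriate benchmark. With $d_i=1-P_i^f-P_i^m$, it first establishes

$$c_{ij}=P_0P_1d_id_j,\qquad E\prod_{i=1}^3(u_i-\gamma_i)=P_0P_1(P_0-P_1)d_1d_2d_3. \tag{15}$$

Both that proof and ours use conditional independence to factor moments. Table I lists the other steps needed to reach Theorem 1.

**TABLE I.** Remaining Steps in Two Proofs of Theorem 1

| Step | Central-moment proof | Appendix A |
|---|---|---|
| Match the numerator of (6) | Convert the third central moment to raw moments | It appears directly |
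| Third moment of the hypothesis | Evaluate and factor it as a function of $P_1$ | Not evaluated |
| Identify $X$ | Eliminate the $d_i$ to get $X=(1-2P_1)/\sqrt{P_1(1-P_1)}$ | $X$ is a slope in (16) |
| Obtain (7) | Invert that equation and select the root | Complete a square and take the mean |
| Obtain (8) | Recover each $d_i$ and solve two linear equations | Evaluate (16) at $H_0$ and $H_1$ |

The ingredients are not new. Regression on a binary hidden variable is used in [13, Sect. 2.4]. Formula (5) is the classical formula for loadings on one standardized factor; see [12]. The equation $Z^2=1+xZ$, and the recovery of the two probabilities from it by taking the mean, are in [10, Sect. 5]. Our contribution is to combine them so that the solution is reached without passing through (15).

*Convergence.* The proof in [8] uses (13) together with an exponential deviation bound, a union bound over all later times, and conditional expectations on the resulting events. We use only (13), and only for the rate. Jaffe et al. [5] obtain a rate in probability for a related estimator with independent samples, which does not by itself bound the mean square error.

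Treating sample moments near and far from their limits separately is a classical device [2, Sect. 27.7], and we claim no novelty for it. Because the estimates are bounded, the separation can be made before any expectation is taken. The probability of the far case then never has to be estimated, and all the conclusions follow from (12).

## V. CONCLUDING REMARKS

Under conditional independence and (3), the closed-form solution of [8] reduces to the affine relations (16), and its convergence analysis reduces to the inequality (12). Two consequences of the proofs may be useful elsewhere.

1) *Other Averaging Rules:* The proof of (12) does not use the form of (9). It therefore also bounds the error of windowed or exponentially weighted versions of the algorithm by the error of their moment estimates.

2) *Soft Decisions:* Appendix A does not need the $u_i$ to be binary. For bounded, conditionally independent outputs with $E(u_i\mid H_1)>E(u_i\mid H_0)$ and $0<P_1<1$, it recovers the prior and the six conditional means.

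## APPENDIX A: PROOF OF THEOREM 1

Let $Z=\sqrt{P_0/P_1}$ under $H_1$ and $Z=-\sqrt{P_1/P_0}$ under $H_0$, so that $E(Z)=0$ and $E(Z^2)=1$. Since $H$ takes only two values, every function of $H$ is its mean plus a multiple of $Z$. In particular, there are real numbers $b_1,b_2,b_3,x$ with

$$E(u_i\mid H)=\gamma_i+b_iZ,\qquad Z^2=1+xZ. \tag{16}$$

Here $b_i>0$, because $E(u_i\mid H_1)=1-P_i^m$ exceeds $E(u_i\mid H_0)=P_i^f$. Also, $E(Z^3)=E(Z+xZ^2)=x$. By conditional independence,

$$\begin{aligned}
\delta_{ij}&=E\big[(\gamma_i+b_iZ)(\gamma_j+b_jZ)\big]=\gamma_i\gamma_j+b_ib_j,\\
\gamma_*&=E\prod_{i=1}^3(\gamma_i+b_iZ)=\gamma_1\gamma_2\gamma_3+(\gamma_1b_2b_3+\gamma_2b_1b_3+\gamma_3b_1b_2)+x\,b_1b_2b_3.
\end{aligned} \tag{17}$$

The first line gives $c_{ij}=b_ib_j>0$, so $a_i=b_i$ by (5). The second then gives $X=x$ by (6).

The first relation in (16), evaluated under $H_0$ and under $H_1$, is now (8). The second says that $(2Z-X)^2=X^2+4$. Since $Z$ is larger under $H_1$ than under $H_0$, the variable $2Z-X$ equals $\sqrt{X^2+4}$ under $H_1$ and $-\sqrt{X^2+4}$ under $H_0$. Taking its mean gives

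$$-X=(2P_1-1)\sqrt{X^2+4},$$

which is (7). ∎

## APPENDIX B: PROOF OF THEOREM 2

Let $U\subset\mathbb R^7$ be the open set on which $c_{12},c_{13},c_{23}>0$. On $U$, the value of (7) lies in $(0,1)$, so every radicand and denominator in (5)–(8) is positive. These formulas therefore define a smooth map $\Psi:U\to\mathbb R^7$. Whenever $\hat m^k\in U$, we have $\hat\theta^k=[\Psi(\hat m^k)]_+$ entrywise. By Theorem 1, $m\in U$ and $\Psi(m)=\theta$.

The vectors $m$ allowed by (11) form a compact subset of $U$, since they are the polynomial image of a compact set of parameters. Choose $r>0$ so that the closed $r$-neighborhood of this subset lies in $U$. Let $L$ bound the operator norm of the derivative of $\Psi$ on that neighborhood. Both numbers depend only on $\epsilon$.

Suppose first that $\|\hat m^k-m\|\le r$. Projection onto $[0,1]^7$ cannot increase the distance to $\theta$, so the mean value inequality gives

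$$\|\hat\theta^k-\theta\|\le\|\Psi(\hat m^k)-\Psi(m)\|\le L\,\|\hat m^k-m\|.$$

Otherwise, since $\hat\theta^k$ and $\theta$ both lie in $[0,1]^7$,

$$\|\hat\theta^k-\theta\|\le1\le r^{-1}\|\hat m^k-m\|.$$

This proves (12) with $C=\max\{L,1/r\}$.

For a), let $k\to\infty$ in (12), and use bounded convergence for the expectations. For b), square (12) and take expectations. ∎

## APPENDIX C: PROOF OF PROPOSITION 1

We let the hypothesis alternate in long runs. Let $T$ be a positive integer random variable with $\Pr(T\ge n)=n^{-3/2}$, and put $\mu=\sum_{n\ge1}n^{-3/2}$. Consider the following Markov chain on pairs $(s,n)$ with $s\in\{0,1\}$ and $n\ge1$. If $n>1$, it moves to $(s,n-1)$. If $n=1$, it moves to $(1-s,T)$, using a fresh copy of $T$.

The chain is irreducible. The law $\pi(s,n)=n^{-3/2}/(2\mu)$ is stationary, because

$$\pi(s,n)=\pi(s,n+1)+\pi(1-s,1)\Pr(T=n).$$

An irreducible countable Markov chain started from a stationary probability law is stationary and ergodic [3, Sect. 6.1]. Start the chain from $\pi$ at time 1. In state $(s,n)$, let the hypothesis be $H_s$ and let all three detectors report $s$. The decisions are then stationary and ergodic. They satisfy (2) and (11), with $P_1=1/2$ and $P_i^f=P_i^m=0$.

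Let $h$ be the fraction of the first $k$ times at which $s=1$. Every entry of $\hat m^k$ equals $h$, so $\hat m^k$ is the moment vector of three error-free detectors with prior $h$. By Theorem 1, $\hat P_1=h$ whenever $0<h<1$.

Now let $k$ be a multiple of 4. Consider the $k/4$ initial states $(1,n)$ with $3k/4\le n<k$. Each has probability at least $k^{-3/2}/(2\mu)$, and each forces $3/4\le h<1$. Hence

$$E|\hat P_1-P_1|^2\ge\frac1{16}\cdot\frac k4\cdot\frac{k^{-3/2}}{2\mu}=\frac{1}{128\,\mu\,k^{1/2}}.\qquad∎$$

## APPENDIX D: PROOF OF COROLLARY 1

Fix $j\ge4$. As in Appendix A, $E(u_j\mid H)=\gamma_j+b_jZ$ for some real $b_j$, and $c_{1j}=b_1b_j$. Therefore

$$\big(E(u_1\mid H)-\gamma_1\big)\big(E(u_j\mid H)-\gamma_j\big)=c_{1j}Z^2.$$

The first factor is $b_1Z\ne0$. Dividing by it and evaluating under $H_0$ and $H_1$ gives (14).

The denominators in (14) are thus nonzero at the true value of $w=(P_1,P_1^f,P_1^m,\gamma_1,\gamma_j,\delta_{1j})$. Both right sides are therefore Lipschitz, with some constant $L'$, on a closed ball of some radius $r'>0$ about $w$. Let $\hat w$ be the current estimate of $w$. The errors of the projected estimates $\hat P_j^f$ and $\hat P_j^m$ are at most $L'\|\hat w-w\|$ if $\hat w$ lies in that ball, and at most $1\le\|\hat w-w\|/r'$ otherwise.

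Since (3) implies (11) for some $\epsilon$, Theorem 2 gives $\|\hat w-w\|\le\max\{C,1\}\|\hat m^k-m\|$. Taking the largest of the finitely many constants proves (12) for the enlarged vectors. Parts a) and b) follow as in Appendix B. ∎

## REFERENCES

[1] Chair, Z., and Varshney, P. K. (1986)
Optimal data fusion in multiple sensor detection systems.
*IEEE Transactions on Aerospace and Electronic Systems*, **22**, 1 (1986), 98–101.

[2] Cramér, H. (1946)
*Mathematical Methods of Statistics.*
Princeton University Press, 1946.

[3] Durrett, R. (2019)
*Probability: Theory and Examples* (5th ed.).
Cambridge University Press, 2019.

[4] Hanada, K., and Futami, F. (2026)
Noisy-label calibration with multiple unreliable labels.
arXiv:2610.19543, Sect. 4.3 and Appendix D.5.

[5] Jaffe, A., Nadler, B., and Kluger, Y. (2015)
Estimating the accuracies of multiple classifiers without labeled data.
In *Proceedings of AISTATS*, 2015; arXiv:1407.7644.

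[6] Krengel, U. (1978)
On the speed of convergence in the ergodic theorem.
*Monatshefte für Mathematik*, **86** (1978), 3–6.

[7] Lazarsfeld, P. F., and Henry, N. W. (1968)
*Latent Structure Analysis.*
Houghton Mifflin, 1968.

[8] Mirjalily, G., Luo, Z-Q., Davidson, T. N., and Bossé, É. (2003)
Blind adaptive decision fusion for distributed detection.
*IEEE Transactions on Aerospace and Electronic Systems*, **39**, 1 (2003), 34–52.

[9] Pearl, J., and Tarsi, M. (1986)
Structuring causal trees.
*Journal of Complexity*, **2** (1986), 60–77.

[10] Privault, N. (2008)
Stochastic analysis of Bernoulli processes.
*Probability Surveys*, **5** (2008); arXiv:0809.3168.

[11] Settimi, R., and Smith, J. Q. (2000)
Geometry, moments and conditional independence trees with hidden variables.
*Annals of Statistics*, **28**, 4 (2000), 1179–1205.

[12] Wermuth, N., and Marchetti, G. M. (2014)
Star graphs induce tetrad correlations: For Gaussian as well as for binary variables.
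*Electronic Journal of Statistics*, **8** (2014); arXiv:1307.5396.

[13] Zwiernik, P., and Smith, J. Q. (2012)
Tree cumulants and the geometry of binary tree models.
*Bernoulli*, **18**, 1 (2012), 290–321.
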